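\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tall}{T_{\mathrm{all}}}
\newcommand{\rk}{\operatorname{rk}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}

\title{\textbf{The Seventh-Inning Stretch: A Critical Rate for Retrieving
Several of Many Files from Linearly Coded DNA}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DNA container holds $m$ files of $k$ strands each, encoded by a linear code
into $mn$ strands that are read uniformly at random and without noise. Abraham,
Gabrys, and Yaakobi asked for the least expected number of reads that recovers
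any $a$ requested files. We study how many reads can be saved relative to
decoding the whole container with an MDS code. For fixed $a\ge2$, fixed rate
$R=k/n<1$, $n\to\infty$, $m\ge n^3$, and sufficiently large fields, we show that
the optimal saving per stored file is exponentially small in $n$, and we find
its exact exponent. The answer has a phase transition that first appears at
$a=7$. For $a\ge7$ there is a critical rate, at and above which the systematic
global MDS scheme attains the optimal saving up to a factor $1+o(1)$. Below this
rate, and at every rate when $a\le6$, a code whose parity strands mix only $a$
files saves exponentially more than that scheme. Its saving is optimal up to a
factor $O(\sqrt n)$, and up to a constant if $m=e^{o(n)}$. The lower bound on
the number of reads holds over every field and needs only $m/n\to\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

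A DNA sequencer cannot be directed to a chosen strand of an unordered pool. It
returns random strands, with repetitions, and the cost of retrieval grows with
their number. The \emph{coverage depth problem}~\cite{BSGY} asks how far coding
can reduce this number.

Abraham, Gabrys, and Yaakobi~\cite{AGY} posed the problem for a container of $m$
files, each of $k$ strands, that are linearly encoded into $mn$ strands. A user
requests $a$ files, and $T(n,k;m,a)$ is the expected number of reads for the
worst request under the best code. An MDS code recovers all the files after
$\Tall=mn(H_{mn}-H_{mn-mk})$ reads on average. Its systematic version, the
\emph{global MDS scheme} of~\cite{AGY}, serves a request slightly sooner, since
the requested strands may all happen to be read early. When the rate $R=k/n$ and
the request size $a$ are fixed and there are many files, the lower bound
of~\cite{AGY} is smaller than $\Tall$ by a constant factor. This leaves room for
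codes that save a constant fraction of the reads.

We determine how much can really be saved. Fix $a\ge2$ and $0<R<1$, and put
\begin{equation}\label{eq:I}
 I(x)=(1-R)\,x\ln x-\bigl(R+(1-R)x\bigr)\ln\bigl(R+(1-R)x\bigr),\qquad x\ge0.
\end{equation}
We prove that, as $n\to\infty$ with $m\ge n^3$ and over sufficiently large
fields,
\begin{equation}\label{eq:headline}
 T(n,k;m,a)=\Tall-m\exp\Bigl(-n\min\bigl\{aR\ln\tfrac1R,\ I(a)\bigr\}
 +O(\ln n)\Bigr).
\end{equation}
No upper limit is placed on $m$. The two exponents come from opposite events.
The first belongs to requested files that are recovered \emph{before} the rest
of the container. The second belongs to an unrequested file that is recovered
\emph{after} the rest. The second event gives the larger saving at every rate
when $a\le6$. When $a\ge7$, the first takes over at a critical rate $R_a$, where
$R_7\approx0.95$ and $R_a\to1/2$ as $a\to\infty$. For $R\ge R_a$ we also find
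the leading constant:
\[
 T(n,k;m,a)=\Tall-(1+o(1))\frac{mR^{ak}}{a(1-R)}.
\]
In this range, even the exponentially small correction term in the formula
of~\cite{AGY} for the global MDS scheme is asymptotically optimal. In the other
range, that term can be improved by an exponential factor.

Section~\ref{sec:def} sets up the problem, reviews earlier work, and collects
the tools. Section~\ref{sec:schemes} analyzes two schemes, the global MDS scheme
and a sparse parity scheme. Section~\ref{sec:lower} proves the lower bound for
all linear codes. Section~\ref{sec:compare} compares the bounds and locates the
critical rate. The main result is Theorem~\ref{th:main}.

\section{Definitions, Problem Statement, Related Work}\label{sec:def}

\subsection{Definitions}
We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $H_n$ for the $n$-th
harmonic number. Throughout,
\[
 N=mn,\qquad K=mk,\qquad r=n-k\ge1,\qquad R=k/n.
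\]
A code $\cC$ is given by a generator matrix of rank $K$ with columns
$g_1,\dots,g_N\in\F_q^K$, one for each encoded strand. File $i\in[m]$
corresponds to the subspace $W_i$ spanned by the $i$-th block of $k$ unit
vectors, and $W_D=\bigoplus_{i\in D}W_i$. For $S\subseteq[N]$, let $V(S)$ be the
span of the columns indexed by $S$, and let $\rk(S)=\dim V(S)$. The set of files
\emph{recovered} from $S$ is
\[
 D(S)=\{i\in[m]: W_i\subseteq V(S)\}.
\]
Reads are independent uniform elements of $[N]$. For a request $F\subseteq[m]$,
let $\nu_F(\cC)$ be the number of reads until every file of $F$ is recovered. As
in~\cite{AGY},
\[
 T^{\cC}_{\max}(a)=\max_{|F|=a}\E[\nu_F(\cC)],\qquad
 T(n,k;m,a)=\min_{\cC}T^{\cC}_{\max}(a),
\]
where the minimum is over the codes defined over the given field $\F_q$.

\subsection{Problem Statement}
Let $c_s=N/(N-s)$, so that $\Tall=\sum_{s<K}c_s$. The \emph{saving} of a code is
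$\Delta(\cC)=\Tall-T^{\cC}_{\max}(a)$. The following is an equivalent form
of~\cite[Problem~2]{AGY}.

\begin{problem}\label{prob}
Find the optimal saving $\Delta^*=\Tall-T(n,k;m,a)$, and find codes that attain
it.
\end{problem}

In all asymptotic statements, the integer $a\ge2$ and the rational number
$R\in(0,1)$ are fixed, $n\to\infty$ with $k=Rn$ an integer, and $m$ and $q$
depend on $n$. Implied constants depend only on $a$ and $R$. Error terms are
uniform over codes, fields, and requests.

\subsection{Previous Results}
MDS codes are optimal for recovering the whole container~\cite{BSGY}, so
$T(n,k;m,m)=\Tall$ whenever such a code exists. For general $a$, the expectations
of the local and global MDS schemes were computed in~\cite{AGY}. The lower bound
given there uses the fact that the $i$-th recovered file needs $ik$ distinct
strands. For $m\to\infty$ this argument gives at most
$(1+o(1))N\int_0^1az^{a-1}\ln\frac1{1-Rz}\,dz$, whereas
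$\Tall\sim N\ln\frac1{1-R}$. The resulting gap has order $N$.

Gruica, Petrillo, and Zullo~\cite{GPZ} study requests for several information
strands. They give lower bounds through order statistics and evaluate MDS codes,
simplex codes, and quasi-arcs. Bar-Lev~\cite{BL} and Vlachos and
Bar-Lev~\cite{VBL} study the tradeoff between the retrieval times of individual
files. For a single requested strand, coding saves a constant fraction of the
reads; see~\cite{GBRY,BEGGTY,WY,HBY,BEG}. To our knowledge, none of these works
determines the exponent of the saving for $a\ge2$ or exhibits a critical rate.

Several ingredients below have earlier sources. Lemma~\ref{lem:balance} is a
rearrangement of the identity in~\cite[Theorem~1]{GBRY}, which is closely
related to the area theorem for the erasure channel~\cite{AKB}. Columns of small
weight were used for single-strand access in~\cite{BEGGTY,HBY}. The scan in
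Lemma~\ref{lem:scan} follows the idea of matroid activities~\cite{Crapo}, and its
conclusion resembles the binomial bound of Campi and Garatti~\cite{CG} on the
constraints violated by a solution computed from a random sample.

\subsection{Basic Tools}
Let $S_s$ be the set of the first $s$ distinct strands that are read. It is a
uniform $s$-subset of $[N]$. Write $D_s=D(S_s)$. The wait for the next new
strand has mean $c_s$, which gives the standard formula
\begin{equation}\label{eq:exp}
 \E[\nu_F(\cC)]=\sum_{s=0}^{N-1}c_s\Pr[F\not\subseteq D_s].
\end{equation}
We measure the progress of the reading process by the integers
\[
 u_s=|\{t\notin S_s: g_t\in V(S_s)\}|+(s-K)^+,\qquad
 v_s=|\{t: g_t\notin V(S_s)\}|-(K-s)^+ .
\]
They satisfy $u_s+v_s=mr$, $u_s\ge(s-K)^+$, and $v_s\le N-s$.

\begin{lemma}\label{lem:balance}
For every code over any field and every request $F$,
\[
 \Tall-\E[\nu_F(\cC)]
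 =\sum_{s=0}^{N-1}c_s\Bigl(\frac{\E[v_s]}{mr}-\Pr[F\not\subseteq D_s]\Bigr).
\]
\end{lemma}
\begin{proof}
Given $S_s$, the next new strand raises the rank with probability
$(v_s+(K-s)^+)/(N-s)$. The rank rises $K$ times in total, so
$\sum_sc_s(\E[v_s]+(K-s)^+)=NK$. Also,
\[
 \sum_{s<K}c_s(K-s)=\sum_{s<K}c_s(N-s-mr)=NK-mr\,\Tall .
\]
Hence $\sum_sc_s\E[v_s]=mr\,\Tall$, and the lemma follows from~\eqref{eq:exp}.
\end{proof}

Let $Y_{s,L}=|S_s\cap[L]|$, which is hypergeometric. Put $\theta=s/N$ and
$\phi_\theta(x)=1-\theta+\theta/x$. By~\cite[Theorem~4]{Hoeffding}, a convex
function of $Y_{s,L}$ has expectation at most that of the same function of a
binomial variable with parameters $L$ and $\theta$. Thus
$\E[x^{-Y_{s,L}}]\le\phi_\theta(x)^L$, and for real $t$ Markov's inequality gives
\begin{align}
 \Pr[Y_{s,L}\ge h]&\le x^h\phi_\theta(x)^t &&(0<x\le1,\ L\le t),
 \label{eq:up}\\
 \Pr[Y_{s,L}\le h]&\le x^h\phi_\theta(x)^t &&(x\ge1,\ L\ge t).
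 \label{eq:down}
\end{align}
The function~\eqref{eq:I} enters through the identity
\begin{equation}\label{eq:rate}
 x^k\phi_R(x)^{k+xr}=e^{-nI(x)}.
\end{equation}
We have $I(1)=0$ and $I'(x)=(1-R)\ln\frac{x}{R+(1-R)x}$, so $I(x)>0$ for
$x\ne1$. The function is continuous at $0$, where $I(0)=R\ln\frac1R$ and
$e^{-nI(0)}=R^k$.

Suppose that $L=O(n)$, $m/n\to\infty$, and $\theta$ is bounded away from $0$ and
$1$. Then $L^2/N\to0$, so uniformly in $0\le l\le L$,
\begin{equation}\label{eq:bin}
 \Pr[Y_{s,L}=l]=(1+o(1))\binom Ll\theta^l(1-\theta)^{L-l}.
\end{equation}
Finally, for $0<\varepsilon\le1\le A$,
\begin{equation}\label{eq:sum}
 \sum_{s=0}^{N-1}c_s\min\Bigl\{\varepsilon,\frac{A(N-s)}N\Bigr\}
 \le N\varepsilon\Bigl(2+\ln\frac A\varepsilon\Bigr).
\end{equation}
Indeed, each term with $N-s\le N\varepsilon/A$ is at most $A$, and the remaining
terms form a harmonic sum. This estimate avoids a factor $\ln N$, which matters
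because $m$ may be arbitrarily large.

\section{Random Access Expectation for Multiple Files}\label{sec:schemes}

\subsection{The Global MDS Scheme}
Let $\cC_{\mathrm G}$ be a systematic $[N,K]$ MDS code, which exists for
$q\ge N$. Its exact expectation appears in~\cite{AGY}. We need the asymptotic
form.

\begin{theorem}\label{th:global}
If $m/n\to\infty$, then
$\displaystyle\Delta(\cC_{\mathrm G})=(1+o(1))\frac{mR^{ak}}{a(1-R)}$.
\end{theorem}
\begin{proof}
Any $K$ columns are independent. So for $s<K$ a request is served exactly when
its $ak$ systematic strands have been read, and
$\Delta(\cC_{\mathrm G})=\sum_{s<K}c_s\Pr[Y_{s,ak}=ak]$. This probability is at
most $(s/N)^{ak}$. By~\eqref{eq:bin} it equals $(1+o(1))(s/N)^{ak}$ for
$s\ge K/2$.

Write $s=K-tm$, so that $(s/N)^{ak}=R^{ak}(1-t/k)^{ak}$. The product
$c_s(1-t/k)^{ak}$ is at most $e^{-at}/(1-R)$, and it converges to this function
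uniformly for bounded $t$. The values of $t$ are spaced $1/m$ apart, so
\begin{equation}\label{eq:laplace}
 \sum_{s<K}c_s\Bigl(\frac sN\Bigr)^{ak}
 =(1+o(1))\frac{mR^{ak}}{1-R}\int_0^\infty e^{-at}\,dt
 =(1+o(1))\frac{mR^{ak}}{a(1-R)}.
\end{equation}
The terms with $s<K/2$ contribute $o(mR^{ak})$, and the theorem follows.
\end{proof}

\subsection{The Sparse Parity Scheme}
In this scheme each file has $k$ private strands, and each of the $mr$ parity
strands mixes exactly $a$ files. We first show that a request equal to the
support of a parity strand saves reads on average. We then use expansion to
transfer this saving to all $\binom ma$ requests. Throughout this subsection
$m\ge n^3$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:supports}
For large $n$ there are $a$-element sets $P_1,\dots,P_{mr}\subseteq[m]$, with
repetitions allowed, such that:
\begin{enumerate}
\item every file lies in exactly $ar$ of the sets;
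\item any two files lie together in at most $3a$ of the sets;
\item for every $C\subseteq[m]$ with $|C|\le m/2$, at least $r|C|/64$ of the sets
meet both $C$ and its complement.
\end{enumerate}
\end{lemma}

Give each column $t\in[N]$ a \emph{support} $\sigma_t\subseteq[m]$. Each
singleton $\{i\}$ is used $k$ times, and the other supports are
$P_1,\dots,P_{mr}$. The column $g_t$ has indeterminates in the blocks of
$\sigma_t$ and zeros elsewhere, and all these indeterminates are distinct. This
defines a code $\cC_0$ over a field of rational functions over $\F_q$. The
private columns of file $i$ span $W_i$, so the rank is $K$. We analyze $\cC_0$
first and substitute elements of $\F_q$ at the end.

For $C\subseteq[m]$, let
\[
 \Gamma(C)=\{t:\sigma_t\cap C\ne\emptyset\},\qquad
 \Gamma^\circ(C)=\{t:\sigma_t\subseteq C\}.
\]
Given a set $S$ of read strands, call $C$ \emph{poor} if
$|S\cap\Gamma(C)|<k|C|$, and \emph{rich} if $|S\cap\Gamma^\circ(C)|\ge k|C|$. A
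file $i$ is poor if $\{i\}$ is poor. Two files are \emph{adjacent} if some $P_l$
contains both. Connectivity refers to this graph.

\begin{lemma}\label{lem:generic}
In the code $\cC_0$, let $S\subseteq[N]$, $D=D(S)$, and $B=[m]\setminus D$.
\begin{enumerate}
\item The columns outside $V(S)$ are those in $\Gamma(B)\setminus S$, and
$|S\cap\Gamma(B)|=\rk(S)-k|D|$.
\item Every connected component of $B$ is poor, and every connected component of
$D$ is rich.
\item Every poor file lies in $B$, and there are at most $K-\rk(S)$ poor files.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t\in\Gamma(B)$ and $U=V(S\setminus\{t\})+W_D\subseteq V(S)$. The space $U$
is defined by linear equations whose coefficients do not involve the
indeterminates of $g_t$. If $g_t$ satisfied these equations, they would vanish
on all of $W_{\sigma_t}$. This would give $\sigma_t\subseteq D$, a
contradiction. Hence $g_t\notin U$. It follows that the unread columns of
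$\Gamma(B)$ lie outside $V(S)$, and that the read ones are independent modulo
$W_D$. All other columns lie in $W_D$. This proves part~1.

Let $C$ be a component of $B$. Modulo $W_D$, the columns of $S\cap\Gamma(C)$ are
independent vectors of $W_C$. They do not span $W_C$, since $C$ is not
recovered, so $C$ is poor. Next, by the same independence, $W_D$ is spanned by
the columns of $S\cap\Gamma^\circ(D)$. Each of these is supported within one
component of $D$, so every component is rich. This proves part~2.

If $i$ is poor, some nonzero linear functional supported on block $i$ vanishes
on $V(S)$. Functionals supported on different blocks are independent. This
proves part~3.
\end{proof}

Put $\tau=\lceil mn^{-7/4}\rceil$, and let $\cL_s$ be the event $|D_s|>m/2$. Call
a probability \emph{negligible} if it is $O(e^{-n(I(a)+\eta)})$ for some
$\eta>0$ that depends only on $a$ and $R$.

\begin{lemma}\label{lem:negligible}
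Suppose that $I(a)<aI(0)$. In the code $\cC_0$, each of the following events has
negligible probability:
\begin{enumerate}
\item $\cL_s$, for $s\le K-\tau$;
\item the complement of $\cL_s$, for $s\ge K+\tau$;
\item $\cL_s$ fails and a given $P_l$ is contained in $D_s$, for $s\le K+\tau$;
\item $\cL_s$ holds and a given file is neither recovered nor poor, for
$s\ge K-\tau$;
\item two given files are both poor, for $s\ge K-\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $|C|=j\le m/2$. There are $arj$ incidences between $C$ and the sets $P_l$.
A set that meets both $C$ and its complement accounts for between $1$ and $a-1$
of them. Lemma~\ref{lem:supports} therefore gives
\begin{align*}
 |\Gamma(C)|&\ge jk+\max\bigl\{(1+\tfrac1{64a})rj,\ arj-3aj^2\bigr\},\\
 |\Gamma^\circ(C)|&\le jk+\min\bigl\{(1-\tfrac1{64a})rj,\ 3aj^2\bigr\}.
\end{align*}
Since $\tau/N=o(1/n)$, replacing $\phi_R$ by $\phi_{R\pm\tau/N}$
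in~\eqref{eq:rate} changes its left side by a factor $1+o(1)$, for each fixed
$x>0$. Apply \eqref{eq:up} and~\eqref{eq:down} with $x=1\mp\frac1{64a}$. For some
constant $\gamma>0$ and all large $n$, we obtain
\begin{equation}\label{eq:crude}
 \Pr[C\text{ is poor}]\le e^{-\gamma nj}\quad(s\ge K-\tau),\qquad
 \Pr[C\text{ is rich}]\le e^{-\gamma nj}\quad(s\le K+\tau).
\end{equation}
For bounded $j$, we may instead take $x$ arbitrarily close to $a$ or to $0$. In
the same ranges of $s$, this gives
\begin{equation}\label{eq:fine}
 \Pr[C\text{ is poor}]\le e^{-jnI(a)+o(n)},\qquad
 \Pr[C\text{ is rich}]\le e^{-jnI(0)+o(n)}.
\end{equation}

Consider a family of sets with $n^{O(j)}$ members of each size $j\le m/2$. Fix a
constant $J>2I(a)/\gamma$, and take a union bound, using~\eqref{eq:crude} for
$j\ge J$ and~\eqref{eq:fine} for $j<J$. In the respective ranges of $s$, it is
negligibly likely that the family has a poor member of size at least $2$, or a
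rich member of size at least $a$. The latter conclusion uses $aI(0)>I(a)$.

We apply this to two families. The first consists of all sets with
$\tau/n\le j\le m/2$. Here $\binom mj\le(en^3)^j$ and $j\ge n^{1/4}$. The second
consists of the connected sets of size at most $m/2$ that contain a given file.
Each is traced by a walk of length $2(j-1)$ in a graph of degree at most $a^2n$,
so there are $n^{O(j)}$ of size $j$.

For parts~1 and~2, monotonicity lets us take $s=K-\tau$ and $s=K+\tau$. Write
$B=[m]\setminus D_s$. In part~1, the inequality $k|D_s|\le s$ gives
$|B|\ge\tau/n$, and $B$ is poor by Lemma~\ref{lem:generic}. In part~2, the same
lemma gives
\[
 n|D_s|\ge|S_s\cap\Gamma^\circ(D_s)|\ge s-k|B|=k|D_s|+\tau,
\]
so $D_s$ is rich and $|D_s|\ge\tau/n$. Both cases are covered by the first
family.

In part~3, the component of $D_s$ containing $P_l$ is rich and has size at least
$a$. In part~4, the component of $B$ containing the given file is poor and has
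size at least $2$. Both cases are covered by the second family. Finally, two
poor files form a poor set, so part~5 follows from~\eqref{eq:fine}.
\end{proof}

\begin{theorem}\label{th:sparse}
Suppose that $I(a)<aI(0)$, $m\ge n^3$, and $q\ge N^4e^{nI(a)}$. For large $n$
there is a systematic code $\cC_{\mathrm S}$ over $\F_q$, in which each parity
strand depends on at most $a$ files, such that
\[
 \Delta(\cC_{\mathrm S})=\Omega\bigl(m\,n^{-3/2}e^{-nI(a)}\bigr).
\]
\end{theorem}
\begin{proof}
Let $\psi_s$ be the probability that a given file is poor with respect to $S_s$.
It is the same for all files, because $|\Gamma(\{i\})|=k+ar$.

\textbf{Requests that are parity supports.}
Let $p_s$ be the number of indices $l$ with $P_l\not\subseteq D_s$, and let
$B=[m]\setminus D_s$. Then $|\Gamma(B)|=k|B|+p_s$. By part~1 of
Lemma~\ref{lem:generic},
\[
 v_s-p_s=\min\{s,K\}-\rk(S_s)\ge0 .
\]
By part~3 of that lemma, $\E[v_s-p_s]\ge m\psi_s$ for $s\ge K$. For $K\le s<K+m$
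we have $R\le s/N\le R+1/n$. In this range \eqref{eq:bin} and Stirling's formula
give
\[
 \psi_s\ge\Pr[Y_{s,k+ar}=k-1]
 =\Theta\Bigl(\binom{k+ar}{k}R^k(1-R)^{ar}\Bigr)
 =\Theta\bigl(n^{-1/2}e^{-nI(a)}\bigr).
\]
Averaging Lemma~\ref{lem:balance} over the requests $P_l$ now yields
\begin{equation}\label{eq:edges}
 \Tall-\frac1{mr}\sum_{l=1}^{mr}\E[\nu_{P_l}(\cC_0)]
 =\sum_sc_s\frac{\E[v_s-p_s]}{mr}
 \ge\frac1r\sum_{s=K}^{K+m-1}\psi_s
 =\Omega\bigl(mn^{-3/2}e^{-nI(a)}\bigr).
\end{equation}

\textbf{Arbitrary requests.}
Let $f_s(F)=\Pr[F\not\subseteq D_s]$. For any $a$-element set $F$ and any $l$,
Lemma~\ref{lem:negligible} gives the following bounds, up to negligible errors:
\[
\begin{array}{llll}
 s\le K-\tau: & f_s(F)\le1, & f_s(P_l)\ge1 & \text{(parts 1, 3)},\\[2pt]
 |s-K|<\tau: & f_s(F)\le1-\Pr[\cL_s]+a\psi_s, & f_s(P_l)\ge1-\Pr[\cL_s]
   & \text{(parts 3, 4)},\\[2pt]
 s\ge K+\tau: & f_s(F)\le a\psi_s, & f_s(P_l)\ge a\psi_s
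   & \text{(parts 2, 4, 5)}.
\end{array}
\]
The last lower bound is Bonferroni's inequality for the events that the files of
$P_l$ are poor. Thus $f_s(F)-f_s(P_l)$ is at most a negligible quantity, plus
$a\psi_s$ when $|s-K|<\tau$. In that window $c_s=O(1)$, and
$\psi_s=O(e^{-nI(a)})$ by~\eqref{eq:down} and~\eqref{eq:rate}.

We also have $f_s(F)\le ak(N-s)/N$, since the private strands of $F$ suffice to
recover it. So \eqref{eq:sum} applies with $A=ak$, and for some $\eta>0$,
\[
 \E[\nu_F(\cC_0)]-\E[\nu_{P_l}(\cC_0)]
 \le O\bigl(Nne^{-n(I(a)+\eta)}\bigr)+O\bigl(\tau e^{-nI(a)}\bigr)
 =o\bigl(mn^{-3/2}e^{-nI(a)}\bigr).
\]
Together with~\eqref{eq:edges}, this proves the claimed saving for $\cC_0$.

\textbf{The field.}
Replace the indeterminates by independent uniform elements of $\F_q$. For fixed
$S$, the set $D(S)$ is determined by the $m+1$ dimensions of $V(S)$ and
$V(S)+W_i$, $i\in[m]$. Each dimension is preserved unless a certain nonzero
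minor, of degree at most $K$, vanishes. By the Schwartz--Zippel
lemma~\cite{Schwartz}, $D(S)$ changes with probability at most
$(m+1)K/q\le N^2/q$.

Let $\beta_s$ be the fraction of $s$-sets $S$ for which $D(S)$ changes. Since
$\sum_sc_s\le N^2$, Markov's inequality gives $\sum_sc_s\beta_s\le2N^4/q$ with
probability at least $1/2$. The private columns remain independent with
probability at least $1-K/q>1/2$. Choose a substitution with both properties.
By~\eqref{eq:exp}, it increases each $\E[\nu_F]$ by at most $2e^{-nI(a)}$, which
is of smaller order than the saving. Finally, a change of basis within each
$W_i$ makes the code systematic without affecting recovery.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that every linear code is limited by the two savings found in
Section~\ref{sec:schemes}. The main tool is a pair of tail bounds that do not
depend on the code. They hold for all values of the parameters.

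\begin{lemma}\label{lem:scan}
Let $\cC$ be any code, let $D\subseteq[m]$, and put $j=|D|$ and $i=m-j$. For
$0\le s\le N$ and $0\le y\le mr$,
\begin{align}
 \Pr[D\subseteq D_s,\ u_s\le y]
 &\le\Pr\bigl[Y_{\min\{s,K\},\,jk+\lfloor y\rfloor}\ge jk\bigr],
 \label{eq:scanu}\\
 \Pr[D\subseteq D_s,\ v_s\ge y]
 &\le\Pr\bigl[Y_{\max\{s,K\},\,ik+\lceil y\rceil}\le ik\bigr].
 \label{eq:scanv}
\end{align}
\end{lemma}
\begin{proof}
We may assume that $y$ is an integer. Given $S\subseteq[N]$, call $t\in[N]$
\emph{passive} if $g_t\in W_D+V(S\cap[t-1])$, and \emph{active} otherwise. Scan
$t=1,\dots,N$, and fill a row of $N$ cells as follows. Write the indicator of
$t\in S$ in the leftmost empty cell if $t$ is active, and in the rightmost empty
cell if $t$ is passive.

The status of $t$ depends only on the bits written before it, so $S$ can be
reconstructed from the resulting word. The map is therefore a bijection from the
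$s$-subsets of $[N]$ to the binary words of weight $s$. In particular, the word
of $S_s$ is uniform among the words of weight $s$.

Suppose that $D\subseteq D_s$ and $u_s\le y$, and put $d=(s-K)^+$. The active
read columns form a basis of $V(S_s)/W_D$. So the passive bits, which form a
suffix of the word, include $s-\rk(S_s)+jk\ge jk+d$ ones. Every passive column
lies in $V(S_s)$, so the passive bits include at most $y-d$ zeros. The suffix of
length $jk+y$ either contains all the passive bits or consists of passive bits
only. In both cases it has at least $jk+d$ ones. Hence
\[
 \Pr[D\subseteq D_s,\ u_s\le y]\le
 \pi_s:=\Pr\bigl[Y_{s,jk+y}\ge jk+(s-K)^+\bigr].
\]
For $s\le K$, the quantity $\pi_s$ is nondecreasing in $s$. For $s\ge K$,
counting the ones in the other $ik+mr-y$ cells gives
$\pi_s=\Pr[Y_{s,ik+mr-y}\le ik]$, which is nonincreasing in $s$. Thus
$\pi_s\le\pi_K$ for all $s$. The first expression for $\pi_s$ now
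proves~\eqref{eq:scanu}. The second, with $y$ replaced by $mr-y$,
proves~\eqref{eq:scanv}.
\end{proof}

\begin{theorem}\label{th:lower}
If $m/n\to\infty$, then every linear code over every field satisfies
\[
 T^{\cC}_{\max}(a)\ \ge\ \binom ma^{-1}\sum_{|F|=a}\E[\nu_F(\cC)]
 \ \ge\ \Tall-(1+o(1))\frac{mR^{ak}}{a(1-R)}-O\bigl(m\,n^{-1}e^{-nI(a)}\bigr).
\]
If in addition $m=e^{o(n)}$, then $n^{-1}$ can be replaced by $n^{-3/2}$.
\end{theorem}

For the proof, let $z_s=|D_s|/m$. The fraction of requests served by $S_s$ is
$w_s=\binom{|D_s|}a/\binom ma\le z_s^a$. Define
\[
 X_s=w_s-\frac{u_s}{mr}=\frac{v_s}{mr}-(1-w_s).
\]
Averaging Lemma~\ref{lem:balance} over all requests gives
\begin{equation}\label{eq:avg}
 \Tall-\binom ma^{-1}\sum_{|F|=a}\E[\nu_F(\cC)]=\sum_sc_s\E[X_s].
\end{equation}
Note that $X_s\le1$ and $X_s\le(N-s)/(mr)$. The second bound allows us to
use~\eqref{eq:sum} with $A=1/(1-R)$.

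Put $\alpha=(mr)^{-1/a}$ and $\zeta=\max\{\alpha,n^{-2}\}$, and observe that
$m\alpha\ge\sqrt{m/r}\to\infty$. We split~\eqref{eq:avg} according to the value
of $z_s$. We write $\E[Z;\mathcal A]$ for the expectation of $Z$ times the
indicator of $\mathcal A$. The next three claims assume $m/n\to\infty$.

\begin{claim}[Few files recovered]\label{cl:early}
$\displaystyle\sum_sc_s\E[X_s^+;z_s\le\zeta]\le(1+o(1))\frac{mR^{ak}}{a(1-R)}$.
\end{claim}
\begin{proof}
Let $\theta=\min\{s,K\}/N$. Apply~\eqref{eq:scanu}, and take a union bound over
the choices of $hk$ read positions among $hk+y$. For $|D|=h$ and an integer
$0\le y\le mr$, this gives
\begin{equation}\label{eq:few}
 \Pr[D\subseteq D_s,\ u_s\le y]\le\binom{hk+y}{y}\theta^{hk}.
\end{equation}
Fix $0<\delta<1$, and let $z_*=\max\{\alpha,(1+\delta)\theta^k\}$. We first show
that
\begin{equation}\label{eq:typical}
 \E[X_s^+;z_s\le z_*]\le(1+\delta)^a\theta^{ak}.
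\end{equation}
If $z_*=(1+\delta)\theta^k$, this follows from $X_s\le z_s^a$. If $z_*=\alpha$,
then $X_s>0$ and $z_s\le z_*$ force $u_s<mr\alpha^a=1$. The left side
of~\eqref{eq:typical} is then at most $\E[w_s;u_s=0]$. This is the average of
$\Pr[F\subseteq D_s,\ u_s=0]$ over the requests $F$, which is at most
$\theta^{ak}$ by~\eqref{eq:few}.

Now let $z=j/m$ satisfy $z_*<z\le\zeta$. Then $z\le n^{-2}$ and $j>m\alpha$. If
$|D_s|=j$ and $X_s>0$, then $u_s<mrz^a\le jrz\le j/n$. Put $y=\lfloor j/n\rfloor$
and $h=\lfloor\delta j/2\rfloor$, so that $h\ge a$ for large $n$. Counting the
$h$-subsets of $D_s$ and using~\eqref{eq:few}, we get
\[
 \Pr[|D_s|=j,\ u_s\le y]
 \le\frac{\binom mh}{\binom jh}\binom{hk+y}y\theta^{hk}
 \le\Bigl(\frac{\theta^k}{(1-\delta/2)z}\Bigr)^h\bigl(e(n^2+1)\bigr)^{j/n}.
\]
Here we used $\binom mh/\binom jh\le(m/(j-h))^h$, and also $hk/y\le n^2$ when
$y\ge1$. Multiply by $z^a$ and use $\theta^k/z\le1/(1+\delta)$ to obtain
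\[
 \E[X_s^+;|D_s|=j]\le
 2^a\theta^{ak}\bigl((1+\delta)(1-\delta/2)\bigr)^{-h}\bigl(e(n^2+1)\bigr)^{j/n}.
\]
Since $(1+\delta)(1-\delta/2)>1$, for large $n$ the right side is at most
$C_\delta\theta^{ak}e^{-\gamma_\delta j}$, where the positive constants
$C_\delta$ and $\gamma_\delta$ depend only on $\delta$ and $a$. Its sum over
$j>m\alpha$ is $o(\theta^{ak})$. As $\delta$ is arbitrary, we conclude that
$\E[X_s^+;z_s\le\zeta]\le(1+o(1))\theta^{ak}$, uniformly in $s$.

By~\eqref{eq:laplace}, the terms with $s<K$ give the claimed bound. A term with
$s\ge K$ vanishes unless $s-K<mr\zeta^a$, because $u_s\ge s-K$. Since
$mr\zeta^a\le\max\{1,m/n^3\}=o(m)$, these terms contribute $o(mR^{ak})$.
\end{proof}

\begin{claim}[An intermediate number of files recovered]\label{cl:middle}
For every constant $C>0$,
\[
 \sum_sc_s\E\bigl[X_s^+;\zeta<z_s<1-1/n\bigr]=o(me^{-Cn}).
\]
\end{claim}
\begin{proof}
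Suppose that $X_s>0$ and $|D_s|=j$, and put $z=j/m$ and $i=m-j$. If
$\zeta<z\le1/2$, then $u_s<mrz^2\le jr/2$. By \eqref{eq:scanu}, \eqref{eq:up},
and~\eqref{eq:rate}, this case has probability at most
\[
 \binom mje^{-jnI(1/2)}\le\bigl(en^2e^{-nI(1/2)}\bigr)^j .
\]
If $1/2<z<1-1/n$, then $v_s>mr(1-z^2)\ge3ir/2$. By \eqref{eq:scanv},
\eqref{eq:down}, and~\eqref{eq:rate}, this case has probability at most
\[
 \binom mie^{-inI(3/2)}\le\bigl(ene^{-nI(3/2)}\bigr)^i .
\]
In the first case $j>m\alpha\to\infty$, and in the second $i>m/n\to\infty$.
Summing over $j$, the total probability is at most $e^{-(C+1)n}$ for large $n$.
Now apply~\eqref{eq:sum}.
\end{proof}

\begin{claim}[Almost all files recovered]\label{cl:late}
$\sum_sc_s\E[X_s^+;z_s\ge1-1/n]=O(mn^{-1}e^{-nI(a)})$. If $m=e^{o(n)}$, the sum
is $O(mn^{-3/2}e^{-nI(a)})$.
\end{claim}
\begin{proof}
Let $i=m-|D_s|\le m/n$. If $i=0$, then $X_s=0$. Otherwise,
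\[
 mr(1-w_s)\ge mr\Bigl(\frac{ai}m-\frac{a^2i^2}{m^2}\Bigr)\ge(ar-a^2)i,
\]
so $mrX_s\ge y$ implies $v_s\ge(ar-a^2)i+y$.

Let $\theta=\max\{s,K\}/N$ and $\beta=\phi_R(a)<1$. We have
$1/a\le\phi_\theta(a)\le\beta e^{-(\theta-R)/2}$ and
$(k+ar)(\theta-R)\ge(s-K)^+/m$. Hence \eqref{eq:scanv}, \eqref{eq:down},
and~\eqref{eq:rate} give, for $y>0$,
\begin{equation}\label{eq:latetail}
 \Pr[|D_s|=m-i,\ mrX_s\ge y]
 \le\binom mi a^{ik}\phi_\theta(a)^{i(k+ar-a^2)+y}
 \le\frac{\mu_s^i}{i!}\,\beta^y,
\end{equation}
where
\[
 \mu_s=a^{a^2}m\,e^{-nI(a)}e^{-(s-K)^+/(2m)}.
\]
(If the threshold for $v_s$ exceeds $mr$, the event is empty.) The sum
of~\eqref{eq:latetail} over $i\ge1$ is at most $(e^{\mu_s}-1)\beta^y$. For every
$M\ge0$, direct integration shows that
\[
 \int_0^\infty\min\{1,M\beta^y\}\,dy\le\frac{2\ln(1+M)}{\ln(1/\beta)}.
\]
Taking $M=e^{\mu_s}-1$, we obtain, however large $\mu_s$ is,
\begin{equation}\label{eq:late}
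 \E[X_s^+;z_s\ge1-1/n]=O\Bigl(\frac{\mu_s}{mr}\Bigr)
 =O\bigl(n^{-1}e^{-nI(a)}e^{-(s-K)^+/(2m)}\bigr).
\end{equation}
The event $z_s\ge1-1/n$ requires $s\ge k|D_s|\ge K-m$. For $K-m\le s\le(N+K)/2$
we have $c_s=O(1)$, so these terms sum to $O(mn^{-1}e^{-nI(a)})$. For larger $s$,
the bound~\eqref{eq:late} is $O(e^{-nI(a)-r/4})$. By~\eqref{eq:sum}, those terms
sum to $O(mn^2e^{-nI(a)-r/4})$. This proves the first statement.

Suppose now that $m=e^{o(n)}$, so that $\mu_s$ is exponentially small. It suffices
to gain a factor $n^{-1/2}$ in~\eqref{eq:late} for $s\le(N+K)/2$. In the integral
over $y$, the terms $i\ge2$ contribute $O(\mu_s^2)$ and the range $y>n$
contributes $O(\mu_s\beta^n)$. Both are small enough.

For $i=1$ and $y\le n$, inequality~\eqref{eq:scanv} involves $Y_{\theta N,L}$ with
$L=k+ar-a^2+\lceil y\rceil=\Theta(n)$. Put $\theta'=\theta/(a\phi_\theta(a))$,
which is bounded away from $0$ and $1$. By~\eqref{eq:bin},
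\[
 \Pr[Y_{\theta N,L}=l]
 =(1+o(1))\,a^l\phi_\theta(a)^L\binom Ll(\theta')^l(1-\theta')^{L-l}
 =O\bigl(n^{-1/2}a^l\phi_\theta(a)^L\bigr).
\]
Summing over $l\le k$ improves~\eqref{eq:latetail} by the required factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Bound~\eqref{eq:avg} by the sum of the three claims, with $C=I(a)+1$ in
Claim~\ref{cl:middle}.
\end{proof}

\begin{corollary}
If $m/n\to\infty$ and $m=e^{o(n)}$, then $T(n,k;m,a)\ge\Tall-o(1)$ over every
field. In this regime, no linear code serves all requests for two files even one
expected read sooner than an MDS code recovers the whole container.
\end{corollary}
\begin{proof}
Both correction terms in Theorem~\ref{th:lower} tend to zero.
\end{proof}

\section{Comparisons and Evaluations}\label{sec:compare}

The saving of the global MDS scheme has exponent $aI(0)$. The competing exponent,
which the sparse parity scheme attains whenever it is the smaller one, is $I(a)$.
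Their difference, as a function of the rate, is
\[
 \Phi_a(R)=I(a)-aI(0)=a(1-R)\ln a-b\ln b+aR\ln R,\qquad b=a-(a-1)R .
\]

\begin{lemma}\label{lem:critical}
For $2\le a\le6$, the function $\Phi_a$ is negative on $(0,1)$. For $a\ge7$, it
has a unique zero $R_a\in(0,1)$, and it is negative on $(0,R_a)$ and positive on
$(R_a,1)$. Moreover, $R_a\to1/2$ as $a\to\infty$.
\end{lemma}
\begin{proof}
We have $\Phi_a(0)=\Phi_a(1)=0$, $\Phi_a'(0^+)=-\infty$, and
\[
 \Phi_a'(1)=2a-1-a\ln a,\qquad
 \Phi_a''(R)=\frac{a^2-(a-1)(2a-1)R}{Rb}.
\]
So $\Phi_a'$ first increases and then possibly decreases. The expression
$2a-1-a\ln a$ is concave in $a$. It is positive at $a=2$ and $a=6$, where
$6\ln6<10.76$, and negative at $a=7$, where $7\ln7>13.62$. It is therefore
positive for $2\le a\le6$ and negative for $a\ge7$.

In the first case, $\Phi_a'$ has the sign pattern $(-,+)$, so $\Phi_a<0$ on
$(0,1)$. In the second case, $\Phi_a'$ is negative near both ends and has
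integral zero. Its sign pattern is then $(-,+,-)$, which gives the unique zero
and the stated signs.

Finally, $\Phi_a(R)/a\to R\ln R-(1-R)\ln(1-R)$ as $a\to\infty$. This limit
vanishes at $0$, $1/2$, and $1$. It is strictly convex on $(0,1/2)$ and strictly
concave on $(1/2,1)$. Hence it has the sign of $R-1/2$, and $R_a\to1/2$.
\end{proof}

Set $R_a=1$ for $2\le a\le6$. We can now answer Problem~\ref{prob} for containers
with many files.

\begin{theorem}\label{th:main}
Fix $a\ge2$ and $R\in(0,1)$, and let $n\to\infty$.
\begin{enumerate}
\item Suppose that $R\ge R_a$, which requires $a\ge7$. If $m/n\to\infty$ and
$q\ge N$, then
\[
 \Delta^*=(1+o(1))\frac{mR^{ak}}{a(1-R)}=(1+o(1))\,\Delta(\cC_{\mathrm G}).
\]
\item Suppose that $R<R_a$. If $m\ge n^3$ and $q\ge N^4e^{nI(a)}$, then
\[
 \Omega\bigl(mn^{-3/2}e^{-nI(a)}\bigr)\le\Delta(\cC_{\mathrm S})\le\Delta^*
 \le O\bigl(mn^{-1}e^{-nI(a)}\bigr),
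\]
and $\Delta(\cC_{\mathrm S})/\Delta(\cC_{\mathrm G})$ grows exponentially in $n$.
If also $m=e^{o(n)}$, then $\Delta^*=\Theta(mn^{-3/2}e^{-nI(a)})$.
\end{enumerate}
In particular, \eqref{eq:headline} holds whenever $m\ge n^3$ and
$q\ge N^4e^{nI(a)}$.
\end{theorem}
\begin{proof}
If $R\ge R_a$, then $e^{-nI(a)}\le R^{ak}$ by Lemma~\ref{lem:critical}. The last
term in Theorem~\ref{th:lower} is then $o(mR^{ak})$, so that theorem matches
Theorem~\ref{th:global}. If $R<R_a$, then $R^{ak}$ is exponentially smaller than
$e^{-nI(a)}$. Part~2 then follows from Theorems~\ref{th:global},
\ref{th:sparse}, and~\ref{th:lower}.
\end{proof}

Table~\ref{tab} lists some critical rates. For example, at $R=0.9$ and $a=10$ the
two exponents are $aI(0)\approx0.95$ and $I(a)\approx1.08$, so the global MDS
scheme has the asymptotically optimal saving. At $R=1/2$ and $a=2$, its saving
has exponent $\ln2\approx0.693$, while the optimal exponent is
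$I(2)\approx0.085$.

\begin{table}[ht]
\centering
\caption{Numerical values of the critical rate, rounded to two decimals.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$a$ & $2,\dots,6$ & $7$ & $8$ & $10$ & $20$ & $100$\\
\hline
$R_a$ & $1$ & $0.95$ & $0.90$ & $0.82$ & $0.67$ & $0.54$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
For linear codes over large fields, a fixed rate, a fixed request size $a\ge2$,
and many long files, we found the exponent of the optimal saving over full MDS
decoding. We also found the exact range of rates in which the global MDS scheme
of~\cite{AGY} attains this saving asymptotically.

Several questions remain. Below the critical rate the leading constant is
unknown, and our bounds differ by a factor of order $\sqrt n$ when $m$ is not
subexponential in $n$. The sparse parity scheme is obtained by a probabilistic
argument and uses strands of length $O(n+\ln m)$, so an explicit version over a
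smaller field would be of interest. Our results do not address nonlinear codes,
noisy reads, or requests whose size grows with the container.

\appendix[Proof of Lemma~\ref{lem:supports}]
Place the $m$ files around a cycle in a uniformly random order, and take the $m$
windows of $a$ consecutive files. Repeat this independently $r$ times. The
resulting $mr$ windows satisfy property~1. We show that properties~2 and~3 hold
with probability $1-o(1)$.

Two given files share a window of a given cycle with probability at most $2a/m$.
So the probability that some pair shares windows in four different cycles is at
most $m^2(2ar/m)^4$, which is $o(1)$ because $m\ge n^3$. A pair shares at most
$a$ windows in each cycle. This gives property~2.

For property~3, fix a set $C$ of size $1\le j\le m/2$, and put $\rho=m/j\ge2$.
Call a cycle \emph{bad} if $C$ forms at most $j/32$ maximal arcs in it. This is
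possible only if $j\ge32$. The positions of $C$ in a bad cycle are determined by
at most $j/16$ boundary edges and one further bit. The number of such position
sets is therefore at most
\[
 2\sum_{l\le j/16}\binom ml\le2(16e\rho)^{j/16}
 \le\rho^{j/32}\rho^{13j/32}\le\rho^{j/2},
\]
where we used $16e<2^{11/2}$. Since $\binom mj\ge\rho^j$, a cycle is bad with
probability at most $\rho^{-j/2}$.

The probability that at least $r/2$ cycles are bad is then at most
$2^r\rho^{-jr/4}\le\rho^{-jr/8}$. There are at most $(e\rho)^j\le\rho^{3j}$ sets
of size $j$, and $\sum_{j\ge32}2^{-j(r/8-3)}=o(1)$. Thus, with probability
$1-o(1)$, every such $C$ forms at least $rj/64$ arcs in total. For each arc, the
window that starts at its last file meets both $C$ and its complement. These
windows are distinct members of the list, which proves property~3. \qed

\end{document}
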